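\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Short Proofs for Deleting Agents in the\\ Super-Stable Matching Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A one-to-one bipartite matching instance with ties need not have a super-stable
matching. Kamiyama proved that, if agents may be deleted from one specified side,
then the algorithm of Irving and Manlove finds a smallest set whose deletion
leaves an instance with such a matching. We give a short, self-contained proof of
this theorem, based on one loop invariant and one count. The algorithm is run
only on the given instance, so the comparison of different runs in the original
proof is not needed. We also shorten the proof of Kamiyama's second theorem,
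which states that the problem is NP-complete when each side has its own deletion
budget.
\end{abstract}

\section{Introduction}

This paper concerns the stable matching problem of Gale and Shapley~\cite{GS} in
the one-to-one setting with ties and incomplete lists. A matching is super-stable
if no acceptable pair outside it consists of two agents who like each other at
least as much as their present partners. Some instances have no such matching,
and the polynomial-time algorithm of Irving~\cite{Irving} and
Manlove~\cite{Manlove} recognizes them. Polynomial-time algorithms are also
available for capacities~\cite{IMS}, for matroid constraints~\cite{Matroid}, and
for certain intransitive preferences~\cite{CJ}.

Kamiyama~\cite{Kamiyama} asked how many agents must be deleted before a
super-stable matching exists. His main theorem says that, when deletions are
confined to one side, an optimal set can be read off from the algorithm
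of~\cite{Irving,Manlove}. Our aim is to simplify his proof, which is the only one
that we know of. It consists of eight lemmas and three claims. For every set $X$
of deleted agents, it considers a separate run of the algorithm, which discards
a set ${\sf B}_X$ of edges. It shows that the super-stable matchings of the
modified instance avoid ${\sf B}_X$, proves
${\sf B}_{\emptyset} \subseteq {\sf B}_X$ by following two runs in parallel, and
derives optimality by case distinctions involving both sets.

We make two contributions. The first is a proof of the main theorem in two short
lemmas, which use nothing beyond the definitions (see
Section~\ref{section:one}). Call the agents who may be deleted hospitals. The
algorithm discards an edge only because of a competing edge \emph{at the same
hospital}, and deleting hospitals cannot remove one of these two edges while
keeping the other. Hence the run on the given instance is valid for all $X$ at
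once. This removes the other runs, their comparison, and the case distinctions.
The second contribution concerns NP-completeness with a separate budget on each
side. Here we keep the construction of~\cite{Kamiyama}, but replace its extremal
choice and exchange argument by a count (see Section~\ref{section:both}).

Both theorems are Kamiyama's, and our final count in Section~\ref{section:one}
condenses the one in \cite[Lemma~6]{Kamiyama}. The algorithm, and the argument
that it never discards an edge of a super-stable matching, come
from~\cite{Irving,Manlove}. Our change is to apply that argument directly to a
matching of the modified instance. Similar ideas have been used for strong
stability. Kamiyama~\cite[Lemma~4]{Closures} discards edges in a model where
unmatched hospitals can be closed, and Ranjan, Nasre, and
Nimbhorkar~\cite[Section~2]{RNN} compare one run of a proposal algorithm with the
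strongly stable matchings of all instances with increased capacities.

\section{Preliminaries}

An instance consists of a finite simple bipartite graph $G = (D \cup H, E)$ and
preferences of its vertices. The vertices in $D$ are \emph{doctors}, those in $H$
are \emph{hospitals}, and an edge is written $(d,h)$ with $d \in D$ and
$h \in H$. For $F \subseteq E$, let $F(v)$ be the set of edges of $F$ at a vertex
$v$, and let $H[F] := \{h \in H \mid F(h) \neq \emptyset\}$. The preference of
$v$ is a complete and transitive relation $\succsim_v$ on
$E(v) \cup \{\emptyset\}$ in which every edge is strictly better than
$\emptyset$.

An \emph{assignment} is a set $\mu \subseteq E$ with at most one edge at each
doctor. It is a \emph{matching} if it also has at most one edge at each hospital.
When $\mu(v)$ has exactly one element, we identify it with that element. For
$X \subseteq D \cup H$, let $G - X$ be the instance left after deleting $X$. An
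edge $e = (d,h)$ of $G - X$ \emph{blocks} a matching $\mu$ in $G - X$ if
\[
e \notin \mu, \qquad e \succsim_d \mu(d), \qquad e \succsim_h \mu(h).
\]
If no edge of $G - X$ blocks $\mu$, then $\mu$ is \emph{super-stable} in $G - X$.
We call $X$ \emph{feasible} if $G - X$ has a super-stable matching. The two
problems of~\cite{Kamiyama} are as follows.
\begin{description}
\item[Problem~1.]
Given an instance and an integer $q \ge 0$, is there a feasible set
$X \subseteq H$ with $|X| \le q$?
\item[Problem~2.]
Given an instance and integers $q_1, q_2 \ge 0$, is there a feasible set $X$ with
$|X \cap D| \le q_1$ and $|X \cap H| \le q_2$?
\end{description}

\section{Deleting Hospitals}
\label{section:one}

In this section, we solve Problem~1 in polynomial time.

For an assignment $\mu$, let
\[
W(\mu) := \{(d,h) \in E \mid (d,h) \succsim_d \mu(d)\}
\]
be the set of edges that their doctors weakly prefer to $\mu$. Note that
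$\mu \subseteq W(\mu)$. If $e$ and $f$ are distinct edges at the same hospital
$h$ and $f \succsim_h e$, then we call $f$ a \emph{rival} of $e$.

Algorithm~\ref{alg:main} expresses the algorithm used in~\cite{Kamiyama} in these
terms. Every round except the last shrinks $F$. Thus there are at most $|E| + 1$
rounds, and the running time is polynomial.

\begin{algorithm}[h]
$F := E$.\\
\Repeat{$Z = \emptyset$}
{
  For each $d \in D$, let $\mu(d)$ be any $\succsim_d$-best element of
  $F(d) \cup \{\emptyset\}$.\\
  $Z := \{e \in F \cap W(\mu) \mid e \text{ has a rival in } W(\mu)\}$.\\
  $F := F \setminus Z$.
}
Return the assignment $\mu$ and the set $S := H[W(\mu)] \setminus H[\mu]$.
\caption{Algorithm for choosing the hospitals to delete}
\label{alg:main}
\end{algorithm}

\begin{lemma} \label{lemma:upper}
The returned assignment $\mu$ is a super-stable matching in $G - S$.
\end{lemma}
\begin{proof}
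In the last round, $Z = \emptyset$ and $\mu \subseteq F \cap W(\mu)$, so no edge
of $\mu$ has a rival in $W(\mu)$. Of any two edges at the same hospital, one is a
rival of the other. Hence $\mu$ is a matching, and it avoids $S$ by definition.
Suppose that an edge $f = (d,h)$ of $G - S$ blocks $\mu$. Then $f \in W(\mu)$ and
$h \notin S$, so $h \in H[\mu]$. But then $f$ is a rival of the edge $\mu(h)$, a
contradiction.
\end{proof}

\begin{lemma} \label{lemma:lower}
Every feasible set $X \subseteq H$ satisfies $|S| \le |X|$.
\end{lemma}
\begin{proof}
Let $\sigma$ be a super-stable matching in $G - X$. We show that
$\sigma \subseteq F$ throughout the algorithm. This is true initially. In a round
that starts with $\sigma \subseteq F$, we have $\mu(d) \succsim_d \sigma(d)$ for
every doctor $d$, and therefore
\begin{equation} \label{eq:compare}
W(\mu) \subseteq W(\sigma) \qquad \text{and} \qquad |\sigma| \le |\mu|.
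\end{equation}
A rival of an edge $e \in \sigma$ shares its hospital with $e$, so it is an edge
of $G - X$ outside $\sigma$. If it belonged to $W(\mu) \subseteq W(\sigma)$, it
would block $\sigma$. Thus $Z \cap \sigma = \emptyset$, and the round ends with
$\sigma \subseteq F$.

In particular, \eqref{eq:compare} holds for the returned matching $\mu$. Every
hospital in $H[W(\mu)]$ belongs to $X$ or is matched by $\sigma$, since otherwise
an edge of $W(\mu) \subseteq W(\sigma)$ at this hospital would block $\sigma$.
Hence
\[
|S| + |\mu| = |H[W(\mu)]| \le |X| + |\sigma| \le |X| + |\mu|. \qedhere
\]
\end{proof}

\begin{theorem}[Kamiyama~\cite{Kamiyama}] \label{theorem:one}
The set $S$ returned by Algorithm~\ref{alg:main} is a feasible subset of $H$ of
minimum size. Thus the answer to Problem~1 is yes exactly when $|S| \le q$, and
it can be found in polynomial time.
\end{theorem}
\begin{proof}
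Lemma~\ref{lemma:upper} gives feasibility, and Lemma~\ref{lemma:lower} gives
optimality.
\end{proof}

We remark that $S$ is exactly the set $S_{\emptyset}$ of critical hospitals in
\cite[Theorem~1]{Kamiyama}, so that theorem is recovered as stated. The algorithm
there starts from $R = \emptyset$. In each round, it forms the set $P$ of the
doctors' best edges in $E \setminus R$, and adds to $R$ each edge of $P$ unless
its hospital strictly prefers it to all of its other edges in $P \cup R$. When
$R$ stops changing, each doctor with an edge in $P$ takes any one of them, and
$S_{\emptyset}$ consists of the unmatched hospitals in $H[P \cup R]$. Now put
$R := E \setminus F$ in Algorithm~\ref{alg:main}. Then $P = F \cap W(\mu)$.
Moreover, an edge lies in $W(\mu)$ when it is discarded, and it stays there
because no $\mu(d)$ ever improves. Hence $W(\mu) = P \cup R$. The two algorithms
therefore discard the same edges in every round, and the same final choice of
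edges gives $S = S_{\emptyset}$.

The correctness of the existence test of~\cite{Irving,Manlove} was not assumed
above. It is the case $q = 0$ of Theorem~\ref{theorem:one}.

\section{Deleting Doctors and Hospitals}
\label{section:both}

In this section, we treat Problem~2. The construction is the one
in~\cite{Kamiyama}, specialized from set systems to graphs.

\begin{theorem}[Kamiyama~\cite{Kamiyama}]
Deciding Problem~2 is NP-complete.
\end{theorem}
\begin{proof}
A set $X$ together with a super-stable matching in $G - X$ is a certificate that
can be checked in polynomial time, so the problem belongs to NP.

For hardness, we use the NP-complete problem {\sc Clique}~\cite{Karp}, which asks
whether a given simple graph $(U,A)$ has $k$ pairwise adjacent vertices, for a
given integer $k$. Put $\ell := \binom{k}{2}$. We may assume that $k \ge 2$ and
$\ell \le |A|$, since the other cases are trivial. With a new element $t_a$ for
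each $a \in A$, let
\[
D := A, \qquad H := U \cup \{t_a \mid a \in A\}, \qquad
q_1 := |A| - \ell, \qquad q_2 := k.
\]
Join each doctor $a = \{u,v\}$ to the hospitals $u$, $v$, and $t_a$, and let
every agent be indifferent among all of its edges. This takes polynomial time.
With these preferences, a matching is blocked by every edge outside it. Hence $X$
is feasible if and only if the edges of $G - X$ form a matching.

Suppose that $C \subseteq U$ is a clique of size $k$. Delete the $q_2$ hospitals
in $C$ and the $q_1$ doctors $a \not\subseteq C$. Only the edges $(a,t_a)$ with
$a \subseteq C$ remain, and they form a matching.

Conversely, suppose that $X$ is feasible and respects both budgets. Choose $\ell$
doctors outside $X$, and let $C \subseteq U$ be the set of their ends in $(U,A)$.
Together these doctors have $|C| + \ell$ neighbors in $G$. Each of them has at
most one neighbor outside $X$, so at least $|C|$ of these neighbors lie in $X$.
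Thus $|C| \le q_2 = k$. Since $C$ spans at least $\binom{k}{2}$ edges, it is a
clique of size $k$.
\end{proof}

\end{document}
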